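\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\top}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\su}{\sum_{i=1}^n}
\newcommand{\nn}[1]{\lVert #1\rVert}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf Linear Regression with Partially Shuffled Data:\\ Asymptotic Normality up to Dimension $n^{3/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slawski, Diao and Ben-David fit a linear model to $n$ partially shuffled observations by means of a mixture pseudo-likelihood, and state a normal limit for a fixed number $d$ of predictors. We determine how far in $d$ such a limit can be carried, for isotropic Gaussian design, an arbitrary permutation, and coefficients that need not be sparse. We give closed-form estimators of the coefficients, the noise level and the fraction of mismatches that are jointly asymptotically normal whenever $d=o(n^{3/2})$. Beyond this range, the last two parameters admit no uniformly consistent estimator. For $d=o(n)$ our limit law is the one that the pseudo-likelihood estimator has in fixed dimension. The rate $n^{-1/2}$ persists exactly as long as $d=O(n)$. For larger $d$ the rate is $d/n^{3/2}$, and our estimators of the noise level and the fraction of mismatches attain the exact local minimax constant. We also show that the sandwich covariance stated for fixed $d$ is incorrect, and we supply the correct one.
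\end{abstract}

\section{Introduction}
When predictors and responses come from two files that were linked without unique identifiers, some responses end up next to the predictors of another unit. A standard description of this situation is
\begin{equation}\label{eq:model}
y_i=x_{\pi^*(i)}^\T\beta^*+\sigma_*\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $\beta^*\in\R^d$ and $\pi^*$ is an unknown permutation that moves $k$ indices. The fraction of mismatches $\alpha_*=k/n$ is unknown as well. It measures the quality of the linkage, and it is needed to undo the attenuation of the fitted coefficients.

For standard Gaussian predictors and errors, Slawski, Diao and Ben-David \cite{SDB} estimate $\theta^*=(\beta^*,\sigma_*^2,\alpha_*)$ by maximizing the pseudo-likelihood $\prod_i f(y_i|x_i;\theta)$, where
\begin{equation}\label{eq:mix}
f(y|x;\theta)=(1-\alpha)N(y;x^\T\beta,\sigma^2)+\alpha N(y;0,\sigma^2+\nn\beta^2)
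\end{equation}
and $N(\cdot\,;m,\sigma^2)$ is the normal density. Their Theorem 1 asserts that the maximizer is asymptotically normal at rate $n^{-1/2}$, with the sandwich covariance of composite likelihood theory. It assumes that $d$ is fixed, that $\pi^*$ is uniformly distributed given $k$, and that certain regularity conditions hold. The present paper removes these three assumptions and finds the largest possible range of $d$.

\medskip\noindent\emph{Related Work.}
The mixture approach has been extended to many other regression models in \cite{SWB}, again with fixed dimension and sandwich standard errors. Estimation under sparse permutations is studied in \cite{SB}, and finite-sample inference in \cite{OI}. The papers \cite{PWC,LWX} give thresholds for recovering $\pi^*$, which requires a diverging signal-to-noise ratio. Detection of dependence in fully shuffled samples is treated in \cite{BH,EH,JWX}, and with unknown regression coefficients in \cite{GWX}. We know of no earlier limit theory for estimators of $\theta^*$ with growing $d$ and a constant fraction of mismatches.

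More is known for independent observations with Gaussian design. In the ordinary linear model, the noise level can be estimated without sparsity at rate $n^{-1/2}+\sqrt d/n$, hence consistently for $d=o(n^2)$ \cite{Dicker,VG,KV}. For $d$ proportional to $n$, Chen, Liu and Mukherjee \cite{CLM} obtain $\sqrt n$-normal moment estimators in generalized linear models with known link. For unknown links, Bellec \cite{Bellec} and Sawaya, Uematsu and Imaizumi \cite{SUI} obtain normal approximations for coordinates of the normalized index vector. The paper \cite{SUI} is the closest to ours in method: it forms a debiased index, fits a univariate model to it, and updates the coefficients. We follow this plan. The debiasing terms and the conditioning argument behind them come from approximate message passing \cite{Bolt,BM}. Here the univariate fit must itself obey a central limit theorem, under the dependence that $\pi^*$ creates and also for $d\gg n$.

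\medskip\noindent\emph{Contributions.}
We propose an estimator that has no tuning parameter and costs $O(nd)$ operations. Its behavior, and the limits of any estimator, are as follows.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
dimension & error for $\sigma_*^2,\alpha_*$ & result\\\hline
$d=o(n)$ & $n^{-1/2}$ & same normal limit as for fixed $d$ (Theorem \ref{th:main})\\
$d\asymp n$ & $n^{-1/2}$ & normal limit, explicit covariance (Theorem \ref{th:main})\\
$n\ll d\ll n^{3/2}$ & $d/n^{3/2}$ & normal limit, optimal variance (Theorems \ref{th:high}, \ref{th:lower})\\
$d\gtrsim n^{3/2}$ & constant & no uniformly consistent estimator (Theorem \ref{th:lower})\\\hline
\end{tabular}
\end{center}
The normal limits hold jointly with any finite number of linear functionals of $\beta^*$. For fixed $d$ our estimator is asymptotically equivalent to that of \cite{SDB}, so Theorem \ref{th:main} contains their theorem in corrected form. A correction is needed: at every admissible parameter value, the sandwich formula understates the variance of some linear combination of the estimated coefficients and noise variance (Proposition \ref{pr:pl}). We do not claim optimal constants for $d=O(n)$.

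\section{Approach}
Let $X$ be the matrix with rows $x_i^\T$, and let $\kappa_*$ be the fraction of indices that lie in cycles of $\pi^*$ of length two. All parameters may depend on $n$. We work under two assumptions.
\begin{itemize}
\item[(A1)] In \eqref{eq:model}, $d\ge2$, the $x_i\sim N(0,I_d)$ and $\varepsilon_i\sim N(0,1)$ are all independent, and $\pi^*$ is any deterministic permutation.
\item[(A2)] $(\nn{\beta^*},\sigma_*,\alpha_*,\kappa_*)\to(b_0,\sigma_0,\alpha_0,\kappa_0)$ with $b_0,\sigma_0\in(0,\infty)$ and $\alpha_0\in(0,1)$.
\end{itemize}
\emph{Remarks.} (i) Random permutations independent of $(X,\varepsilon)$ are covered by conditioning. The uniform model of \cite{SDB} has $\kappa_0=0$, because a uniform derangement has a bounded expected number of two-cycles. (ii) A known design covariance can be removed by whitening.

\medskip
The estimator rests on the fact that model \eqref{eq:mix} is closed under projection. Put $v=\beta^*/\nn{\beta^*}$. If $x$ is replaced by its inner product $t$ with a fixed unit vector at angle $\vartheta$ to $v$, then $(t,y)$ follows \eqref{eq:mix} in dimension one, with parameter
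\begin{equation}\label{eq:eta}
\eta_n(\vartheta)=\big(\nn{\beta^*}\cos\vartheta,\ \sigma_*^2+\nn{\beta^*}^2\sin^2\vartheta,\ \alpha_*\big).
\end{equation}
An error in the direction therefore leaves $\alpha_*$ unchanged, and its effect on the other two parameters can be undone once $\cos\vartheta$ is estimated. For the univariate model with $t\sim N(0,1)$, write $\eta=(b,\varsigma^2,\alpha)$ for the parameter, $S=\nabla_\eta\log f(y|t;\eta)$ for the score, and $\I(\eta)$ for the Fisher information. A prime on a function of $(t,y)$ denotes $\partial/\partial t$.
\begin{enumerate}
\item \emph{Index.} Compute
\[
\wh v=\frac{X^\T y}{\nn{X^\T y}},\qquad (t_i)_{i=1}^n=X\wh v-\frac{d\,y}{\nn{X^\T y}},\qquad \wh c^{\,2}=1-\frac{d\,\nn y^2}{\nn{X^\T y}^2}.
\]
\item \emph{Univariate fit.} Let $M_0=\frac1n\sum_i y_i^2$, $M_1=\frac1n\sum_i t_iy_i$ and $M_2=\frac1{2n}\sum_i t_i^2(y_i^2-M_0)$. Their population versions are $b^2+\varsigma^2$, $(1-\alpha)b$ and $(1-\alpha)b^2$, which leads to
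\[
\wt\eta=\big(M_2/M_1,\ M_0-M_2^2/M_1^2,\ 1-M_1^2/M_2\big).
\]
In the \emph{moment variant}, set $\wh\eta=\wt\eta$ and $\psi(t,y;\eta)=y$. In the \emph{scoring variant}, take one scoring step (cf.\ \cite[\S5.7]{vdV}) and set
\[
\wh\eta=\wt\eta+\I(\wt\eta)^{-1}\frac1n\su S(t_i,y_i;\wt\eta),\qquad \psi(t,y;\eta)=\frac{\partial}{\partial t}\log f(y|t;\eta).
\]
\item \emph{Return to $\R^d$.} Write $\wh\eta=(\wh b,\wh\varsigma^{\,2},\wh\alpha)$, and let $\wh\psi_i,\wh\psi_i'$ be the values of $\psi,\psi'$ at $(t_i,y_i;\wh\eta)$. Report $\wh\alpha$ together with
\[
\wh\sigma^2=\wh\varsigma^{\,2}+\wh b^2-\frac{\wh b^2}{\wh c^{\,2}},\qquad
\wh\beta=\wh b\ \frac{\su(\wh\psi_ix_i-\wh\psi_i'\,\wh v)}{\su(\wh\psi_it_i-\wh\psi_i')}.
\]
\end{enumerate}
Where these formulas are undefined, the estimator may take any value. Using the scoring variant for $d\le n$ and the moment variant otherwise gives all the positive results in the table above.

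We describe the error through
\[
\wh\xi=(v^\T\wh\beta,\wh\sigma^2,\wh\alpha),\qquad \xi^*=(\nn{\beta^*},\sigma_*^2,\alpha_*),\qquad\text{and}\qquad U^\T\wh\beta=U^\T(\wh\beta-\beta^*).
\]
Here $U$ is any deterministic matrix with a fixed number $q$ of orthonormal columns, all orthogonal to $\beta^*$. Any finite set of linear functionals of $\wh\beta-\beta^*$ can be expressed in these terms. Throughout,
\[
\tau^2=b_0^2+\sigma_0^2,\qquad \rho=b_0/\tau,\qquad p=1-\alpha_0,\qquad \mu=p\rho .
\]

The permutation enters the covariance as follows. Take independent standard normal variables $u_j,\varepsilon_j,g_j$ for $j=1,2,3$. For a function $h(u,y,g)$ put $h_{jl}=h(u_j,b_0u_l+\sigma_0\varepsilon_l,g_j)$, and define $\EE h=p\,\E h_{11}+\alpha_0\E h_{12}$ and
\begin{align}\label{eq:Gamma}
\Gamma(h)={}&p\cov(h_{11})+\alpha_0\cov(h_{12})+\kappa_0\cov(h_{12},h_{21})\notag\\
&+(\alpha_0-\kappa_0)\{\cov(h_{12},h_{23})+\cov(h_{23},h_{12})\}.
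\end{align}

The dimension enters through $\delta=\lim d/n$. Let
\[
c=\frac{\mu}{\sqrt{\mu^2+\delta}},\qquad s=\sqrt{1-c^2},\qquad \eta_0=(cb_0,\ \sigma_0^2+s^2b_0^2,\ \alpha_0).
\]
Inside $\EE$ and $\Gamma$, functions of $(t,\eta)$ are evaluated at $t=cu+sg$ and $\eta=\eta_0$. Let $\varphi(t,y)$ be the influence function of step 2. In the scoring variant, $\varphi=\I(\eta_0)^{-1}S$. In the moment variant, $\varphi=D\mathcal M(\EE m)(m-\EE m)$, where $m=(y^2,ty,t^2y^2,t^2)$ and $\mathcal M$ is the rational map that sends the sample mean of $m$ to $\wt\eta$. With $K=\EE[t\psi-\psi']$ and the canonical vectors $e_1,e_2\in\R^3$, set
\begin{gather*}
J=\begin{pmatrix}1/c&0&0\\-2b_0s^2/c&1&0\\0&0&1\end{pmatrix},\qquad
\ell=J\,\EE[y\varphi']-\frac{b_0}{K}\EE[y\psi]\,e_1,\\
\Phi=J\varphi-\frac{sb_0}{K}(g\psi-s\psi')\,e_1-\frac{s}{\tau^2}\,yg\,\ell,\qquad
\lambda=\sqrt2\Big(\frac s\tau\,\ell+\frac{\sqrt\delta\,\tau^2}{p^2}\,e_2\Big).
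\end{gather*}

\begin{theorem}\label{th:main}
Assume (A1), (A2) and $d/n\to\delta\in[0,\infty)$. For either variant,
\[
\sqrt n\begin{pmatrix}\wh\xi-\xi^*\\ U^\T\wh\beta\end{pmatrix}\to
N\left(0,\begin{pmatrix}\Sigma&0\\0&\omega^2I_q\end{pmatrix}\right)\quad\text{in distribution},
\]
where $\Sigma=\Gamma(\Phi)+\lambda\lambda^\T$ is positive definite and $\omega^2=c^2b_0^2\,\EE\psi^2/K^2$. In particular, for every sequence $d=o(n)$ the scoring variant has the same limit, given by
\begin{equation}\label{eq:low}
\Sigma=\I(\eta_0)^{-1}\,\Gamma(S)\,\I(\eta_0)^{-1},\qquad \omega^2=b_0^2/\EE\psi^2 .
\end{equation}
\end{theorem}

When $d\gg n$, the vector $\wh v$ is nearly orthogonal to $v$. Asymptotic normality survives at the slower rate $\Delta_n=d/n^{3/2}$. Put
\[
\nu=(\nu_1,\nu_2,\nu_3)=\frac{1}{p^3\rho^4}\,(b_0,\,-2b_0^2,\,p).
\]

\begin{theorem}\label{th:high}
Assume (A1), (A2), $d/n\to\infty$ and $\Delta_n\to0$. For the moment variant,
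\[
\begin{pmatrix}\Delta_n^{-1}(\wh\xi-\xi^*)\\ \sqrt n\,U^\T\wh\beta\end{pmatrix}\to
N\left(0,\begin{pmatrix}\nu\nu^\T&0\\0&(\tau/p)^2I_q\end{pmatrix}\right)\quad\text{in distribution}.
\]
\end{theorem}

\noindent\emph{Remark.} The limiting variances are continuous in $(b_0^2,\sigma_0^2,\alpha_0,\delta)$, for which one may substitute $(M_0-\wh\sigma^2,\wh\sigma^2,\wh\alpha,d/n)$. The remaining quantity $\kappa_0\in[0,\alpha_0]$ appears only in $\Sigma$, and does so affinely. Setting $\kappa_0=0$ gives asymptotically exact confidence intervals under uniform shuffling. Taking the larger of the variances at $\kappa_0=0$ and $\kappa_0=\wh\alpha$ gives intervals that are asymptotically valid for every permutation.

\subsection{Connection to the pseudo-likelihood estimator}
As is common for normal mixtures, the pseudo-likelihood is unbounded: choose $\beta$ with $x_1^\T\beta=y_1$ and let $\sigma\to0$. We therefore let $\wh\theta^{\rm PL}$ be a maximizer over a compact set $\Theta\subset\R^d\times(0,\infty)\times(0,1)$.

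In the sandwich $H_*^{-1}G^*H_*^{-1}$ of \cite[Theorem 1]{SDB}, $H_*$ is the expected negative Hessian of $\log f$ and $G^*$ is the covariance of the score. Both are computed for a single draw from \eqref{eq:mix}, so $G^*=H_*$. That theorem thus asserts $\Sigma=\I(\eta_0)^{-1}$.

\begin{prop}\label{pr:pl}
Assume (A1) and (A2). Let $d$ be fixed, and let $\theta^*$ converge to an interior point of $\Theta$.
\begin{itemize}
\item[(i)] The scoring variant satisfies $(\wh\beta,\wh\sigma^2,\wh\alpha)-\wh\theta^{\rm PL}=o_P(n^{-1/2})$. Hence the limit law of $\wh\theta^{\rm PL}$ is given by \eqref{eq:low}.
\item[(ii)] For all $b_0,\sigma_0,\alpha_0$ there is a vector $l=(l_1,l_2,0)$ such that $l^\T\Sigma\,l>l^\T\I(\eta_0)^{-1}l$ for every $\kappa_0\in[0,\alpha_0]$.
\end{itemize}
\end{prop}

Sandwich intervals for $l_1v^\T\beta^*+l_2\sigma_*^2$ therefore have asymptotic coverage below their nominal level, even under uniform shuffling. The reason is that a displaced response remains correlated with the predictors in another row of the file.

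\subsection{Limits of estimation}
Fix $b_0,\sigma_0,\alpha_0$ as in (A2). Let $\mathcal N_\epsilon$ be the set of all $(\beta^*,\sigma_*,\pi^*)$ with $\nn{\xi^*-(b_0,\sigma_0^2,\alpha_0)}\le\epsilon$. Recall that $\xi_2^*=\sigma_*^2$ and $\xi_3^*=\alpha_*$. The infima below are over all estimators $T$.

\begin{theorem}\label{th:lower}
Assume (A1), and let $\epsilon>0$ and $j\in\{2,3\}$.
\begin{itemize}
\item[(i)] If $d/n\to\infty$ and $\Delta_n\to0$, then
\[
\lim_{L\to\infty}\liminf_{n\to\infty}\ \inf_T\ \sup_{\mathcal N_\epsilon}\ \E\min\{L,\ \Delta_n^{-2}(T-\xi_j^*)^2\}\ \ge\ \nu_j^2 .
\]
\item[(ii)] If $\liminf\Delta_n>0$, then for some $\epsilon'>0$,
\[
\liminf_{n\to\infty}\ \inf_T\ \sup_{\mathcal N_\epsilon}\ \mathbf P(|T-\xi^*_j|>\epsilon')\ge1/4 .
\]
\end{itemize}
\end{theorem}

Theorem \ref{th:high} holds along arbitrary convergent sequences of parameters. By a subsequence argument, the moment variant therefore attains the bound in (i) as $\epsilon\to0$. Taken together, the three theorems show that $\sigma_*^2$ and $\alpha_*$ can be estimated locally uniformly at rate $n^{-1/2}$ if and only if $d=O(n)$, and consistently if and only if $d=o(n^{3/2})$.

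\section{Conclusion}
Normal inference for partially shuffled regression extends from fixed dimension to the whole range in which all parameters can be estimated consistently. Not knowing the fraction of mismatches has a definite cost: it lowers the critical dimension for the noise level from $n^2$ to $n^{3/2}$. Our proofs use the Gaussian design in an essential way. They do not cover an unknown design covariance, or fractions of mismatches that tend to $0$ or $1$.

\appendix
\section{Two auxiliary lemmas}
Write $b_*=\nn{\beta^*}$, $p_*=1-\alpha_*$ and $D=d-1$. Let the columns of $V\in\R^{d\times D}$ be an orthonormal basis of $v^\perp$, and put $u=Xv$ and $Z=XV$. Then $Z$ is a standard Gaussian matrix independent of $(u,y)$. Let $e=y/\nn y$ and $P=I_n-ee^\T$. The first lemma is one step of the conditioning technique of \cite{Bolt,BM}.

\begin{lemma}\label{le:rep}
On an enlarged probability space,
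\begin{equation}\label{eq:Z}
Z=(Re+Pg)\,o^\T+PZ_1(I_D-oo^\T),
\end{equation}
where $(u,y),R,o,g,Z_1$ are independent, $R^2\sim\chi^2_D$, $o$ is uniform on the unit sphere of $\R^D$, and $g\in\R^n$ and $Z_1\in\R^{n\times D}$ are standard Gaussian. Moreover, $N_n^2:=\nn{X^\T y}^2=(u^\T y)^2+\nn y^2R^2$, and
\begin{gather*}
\wh v=c_nv+s_nVo,\qquad t_i=c_nu_i+s_ng_i+\gamma_ny_i,\\
\text{where}\quad c_n=\frac{u^\T y}{N_n},\qquad s_n=\frac{\nn yR}{N_n},\qquad \gamma_n=\frac{R^2-d-R\,e^\T g}{N_n}.
\end{gather*}
\end{lemma}
\begin{proof}
Given $(u,y)$, the vector $Z^\T e=:Ro$ is standard normal and independent of $PZ$. Let $z_1\in\R^D$ and $z_2\in\R^n$ be new independent standard normal vectors. Then $\wt Z=PZ+ez_1^\T$ is standard Gaussian and independent of $(u,y,R,o)$. Setting $g=\wt Zo$ and $Z_1=\wt Z(I_D-oo^\T)+z_2o^\T$ gives \eqref{eq:Z}. The other claims follow from $X^\T y=(u^\T y)v+\nn yR\,Vo$ and $XX^\T y=(u^\T y)u+\nn yR\,(Re+Pg)$.
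\end{proof}

Let $\EE_n$ and $\Gamma_n$ be defined like $\EE$ and $\Gamma$, with $(b_*,\sigma_*,\alpha_*,\kappa_*)$ in place of their limits. Put $\GG_nh=n^{-1/2}\sum_i\{h(u_i,y_i,g_i)-\EE_nh\}$.

\begin{lemma}\label{le:clt}
Let $h$ be continuous and of polynomial growth. Then $\E\GG_nh=0$, $\cov(\GG_nh)=\Gamma_n(h)$, $\E\nn{\GG_nh}^2\le3\,\EE_n\nn h^2$, and $\GG_nh\to N(0,\Gamma(h))$ in distribution.
\end{lemma}
\begin{proof}
Put $Y_j=y_{\pi^{*-1}(j)}$. The triples $(u_j,Y_j,g_j)$ are i.i.d., and summand $i$ involves only the triples $i$ and $\pi^*(i)$. It can thus be correlated only with the summands $\pi^*(i)$ and $\pi^{*-1}(i)$. For a displaced index, these two coincide exactly when $i$ lies in a two-cycle. This gives the three moment statements. Also $\Gamma_n(h)\to\Gamma(h)$ by dominated convergence.

Let $L=\lceil n^{1/4}\rceil$. In each cycle longer than $L$, delete every $L$th index and the last one. At most $2n/L$ indices are deleted, so their centered contribution has variance $O(1/L)$. The other summands form independent blocks of size at most $L$. The fourth moments of the centered and normalized block sums add up to $O(L^3/n)\to0$, so Lyapunov's theorem applies.
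\end{proof}

\section{Proof of Theorem \ref{th:main}}
\emph{Step 1: the random coefficients.}
By Lemma \ref{le:clt}, $u^\T y/n\to pb_0=\mu\tau$ and $\nn y^2/n\to\tau^2$ in probability. Also $R^2/n\to\delta$. Hence $N_n^2/n^2\to\tau^2(\mu^2+\delta)$. Writing $(c_n,s_n)=(\cos\vartheta_n,\sin\vartheta_n)$ and $(c,s)=(\cos\vartheta_0,\sin\vartheta_0)$, we get $\vartheta_n\to\vartheta_0$ in probability.

Let $\zeta_n=(R^2-D)/\sqrt{2D}=O_P(1)$. Since $e^\T g=\GG_n(yg)/\tau+o_P(1)$ and $\wh c^{\,2}-c_n^2=(R^2-d)\nn y^2/N_n^2$,
\begin{equation}\label{eq:gamma}
\sqrt n\,\gamma_n=\frac{\sqrt2\,s}{\tau}\zeta_n-\frac s{\tau^2}\GG_n(yg)+o_P(1),\qquad
\sqrt n\,(\wh c^{\,2}-c_n^2)=\frac{\sqrt{2\delta}}{\mu^2+\delta}\,\zeta_n+o_P(1).
\end{equation}

\noindent\emph{Step 2: averages along the estimated index.}
Call $h(t,y,g;\eta,\vartheta)$ \emph{regular} if it is smooth and if $h$ and each of its partial derivatives is bounded by a polynomial in $(t,y,g)$, uniformly for $(\eta,\vartheta)$ near $(\eta_0,\vartheta_0)$. The function $\log f(y|t;\eta)$ is regular. Indeed, it has the form $\log(e^{q_1}+e^{q_2})$ with quadratic polynomials $q_1,q_2$. Its derivatives are polynomials in the derivatives of $q_1,q_2$ and in $e^{q_1}/(e^{q_1}+e^{q_2})\in[0,1]$.

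Write $\PP_nh(\eta,\vartheta)=n^{-1}\sum_ih(t_i,y_i,g_i;\eta,\vartheta)$. Inside $\EE$ and $\GG_n$ we evaluate $h$ at $t=cu+sg$ and $(\eta_0,\vartheta_0)$. For regular $h$, the mean value theorem and Lemma \ref{le:clt} give
\begin{equation}\label{eq:lln}
\PP_nh(\bar\eta,\bar\vartheta)=\EE h+o_P(1),
\end{equation}
uniformly over $(\bar\eta,\bar\vartheta)$ in any shrinking neighborhood of $(\eta_0,\vartheta_0)$.

Put $\eta_n=\eta_n(\vartheta_n)$, see \eqref{eq:eta}. Suppose in addition that
\[
G_n(\vartheta)=n^{-1/2}\su h\big(u_i\cos\vartheta+g_i\sin\vartheta,y_i,g_i;\eta_n(\vartheta),\vartheta\big)
\]
has mean zero for each fixed $\vartheta$ near $\vartheta_0$. We claim that
\begin{equation}\label{eq:exp}
\sqrt n\,\PP_nh(\eta_n,\vartheta_n)=\GG_nh+\sqrt n\,\gamma_n\,\EE[yh']+o_P(1).
\end{equation}
By Taylor expansion in $\gamma_n=O_P(n^{-1/2})$, the left side equals $G_n(\vartheta_n)+\sqrt n\gamma_n\EE[yh']+o_P(1)$. The derivative $\dot G_n(\vartheta)$ is centered, and by Lemma \ref{le:clt} its variance is bounded on a fixed interval $B$ around $\vartheta_0$. So, on the event $\vartheta_n\in B$,
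\[
\nn{G_n(\vartheta_n)-G_n(\vartheta_0)}^2\le|\vartheta_n-\vartheta_0|\int_B\nn{\dot G_n(\vartheta)}^2d\vartheta=o_P(1).
\]
Finally, $G_n(\vartheta_0)-\GG_nh$ is centered, and its variance tends to zero by Lemma \ref{le:clt} because $\eta_n(\vartheta_0)\to\eta_0$. This proves \eqref{eq:exp}.

\medskip\noindent\emph{Step 3: the univariate fit.}
Let $\E_\eta$ denote expectation in the univariate model. Under $\EE_n$, the pair $(u\cos\vartheta+g\sin\vartheta,y)$ follows that model with parameter $\eta_n(\vartheta)$. Hence \eqref{eq:exp} applies to $m-\E_\eta m$ and to $S$. Differentiating $\mathcal M(\E_\eta m)=\eta$ gives $D\mathcal M(\EE m)\,\EE[mS^\T]=I_3$. Thus $\I(\eta_0)$ is nonsingular, and $\EE[\varphi S^\T]=I_3$ in both variants. For the moment variant, the delta method yields
\begin{equation}\label{eq:etahat}
\sqrt n(\wh\eta-\eta_n)=\GG_n\varphi+\sqrt n\,\gamma_n\,\EE[y\varphi']+o_P(1).
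\end{equation}
In particular $\wt\eta-\eta_n=O_P(n^{-1/2})$. Applying \eqref{eq:lln} to $\nabla_\eta S$, we obtain
\[
\PP_nS(\wt\eta)=\PP_nS(\eta_n)-\I(\eta_0)(\wt\eta-\eta_n)+o_P(n^{-1/2}).
\]
Together with \eqref{eq:exp}, this proves \eqref{eq:etahat} for the scoring variant as well.

\medskip\noindent\emph{Step 4: the vector $\wh\xi$.}
The function $(b,\varsigma^2,c^2)\mapsto\varsigma^2+b^2-b^2/c^2$ equals $\sigma_*^2$ exactly at $(\eta_{n,1},\eta_{n,2},c_n^2)$. Its gradient at the limit point is $(-2b_0s^2/c,\,1,\,b_0^2/c^2)$. Using \eqref{eq:gamma} and $c^2(\mu^2+\delta)=\mu^2$,
\begin{equation}\label{eq:sig}
\sqrt n(\wh\sigma^2-\sigma_*^2)=e_2^\T J\sqrt n(\wh\eta-\eta_n)+\sqrt{2\delta}\,\tau^2p^{-2}\zeta_n+o_P(1).
\end{equation}

Next, let $K_n=n^{-1}\sum_i(t_i\wh\psi_i-\wh\psi_i')$, which tends to $K$ by \eqref{eq:lln}. In the moment variant $K=pcb_0>0$. In the scoring variant, integration by parts in $t$ gives $K=\EE\psi^2>0$.

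Consider $h=g\psi-\psi'\sin\vartheta$. By Gaussian integration by parts in $g$, it has mean zero at $t=u\cos\vartheta+g\sin\vartheta$, conditionally on $(u,y)$ and for every $\eta$. For the same reason $\EE[yh']=0$ and $\EE\nabla_\eta h=0$. Therefore \eqref{eq:lln}, \eqref{eq:exp} and \eqref{eq:etahat} imply
\begin{equation}\label{eq:chi}
\chi_n:=n^{-1/2}\su(g_i\wh\psi_i-s_n\wh\psi_i')=\GG_n(g\psi-s\psi')+o_P(1).
\end{equation}
Lemma \ref{le:rep} gives $t_i\wh\psi_i-\wh\psi'_i=c_n(u_i\wh\psi_i-c_n\wh\psi_i')+s_n(g_i\wh\psi_i-s_n\wh\psi_i')+\gamma_ny_i\wh\psi_i$ and $v^\T\wh v=c_n$. Hence
\[
v^\T\wh\beta=\frac{\wh b}{c_n}\left(1-\frac{s_n\chi_n/\sqrt n+\gamma_nn^{-1}\sum_iy_i\wh\psi_i}{K_n}\right).
\]
Since $\eta_{n,1}/c_n=b_*$, this identity and \eqref{eq:gamma}, \eqref{eq:etahat}, \eqref{eq:sig}, \eqref{eq:chi} yield
\begin{equation}\label{eq:xi}
\sqrt n(\wh\xi-\xi^*)=\GG_n\Phi+\lambda\zeta_n+o_P(1).
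\end{equation}
The two terms on the right are independent. If $\delta=0$ then $\lambda=0$, and otherwise $\zeta_n\to N(0,1)$. So the limit is $N(0,\Sigma)$ by Lemma \ref{le:clt}.

\medskip\noindent\emph{Step 5: the vector $U^\T\wh\beta$.}
The matrix $O=U^\T V$ has orthonormal rows. Let $\wh\psi=(\wh\psi_i)_i$ and $a_n=e^\T\wh\psi/\sqrt n$. By Lemma \ref{le:rep},
\begin{equation}\label{eq:perp}
\sqrt n\,U^\T\wh\beta=\frac{\wh b}{K_n}\,O\Big[a_nRo+(\chi_n-a_ne^\T g)\,o+n^{-1/2}(I_D-oo^\T)Z_1^\T P\wh\psi\Big].
\end{equation}
The vector $\wh\psi$ and the expansion \eqref{eq:xi} depend only on $(u,y,R,g)$.

Suppose $\delta>0$, so that $D\to\infty$. Write $Z_1^\T P\wh\psi=\nn{P\wh\psi}z$, where $z\sim N(0,I_D)$ is independent of $(u,y,R,g,o)$. We have $Oo=o_P(1)$, $o^\T z=O_P(1)$ and $R/\sqrt D\to1$. So $O$ times the bracket equals
\[
a_n\sqrt D\,Oo+n^{-1/2}\nn{P\wh\psi}\,Oz+o_P(1).
\]
The vectors $\sqrt D\,Oo$ and $Oz$ are asymptotically standard normal. They are independent of each other and of $(u,y,R,g)$. By \eqref{eq:lln}, their coefficients converge to constants whose squares add up to $\EE\psi^2$. This proves the joint limit.

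Suppose $\delta=0$, and let $\psi^0=(\psi(u_i,y_i;\eta_0))_i$. By \eqref{eq:Z}, $n^{-1/2}Z^\T\psi^0$ is the bracket in \eqref{eq:perp} with $\psi^0$ in place of $\wh\psi$ and $\GG_n(g\psi)$ in place of $\chi_n$. The mean value theorem gives $\nn{\wh\psi-\psi^0}^2=o_P(n)$. Moreover $ROo\sim N(0,I_q)$, and $Z_1$ is independent of $(\wh\psi-\psi^0,y,o)$. With \eqref{eq:chi}, it follows that
\begin{equation}\label{eq:perp0}
\sqrt n\,U^\T\wh\beta=\frac{b_0}{K}\,n^{-1/2}OZ^\T\psi^0+o_P(1).
\end{equation}
Given $(u,y)$, the leading term is centered normal with covariance tending to $\omega^2I_q$. Since $\Phi=\varphi$ now depends on $(u,y)$ only, the joint limit and \eqref{eq:low} follow.

\medskip\noindent\emph{Step 6: $\Sigma$ is positive definite.}
The fixed points of $\pi^*$ contribute independently of the other indices, so $l^\T\Sigma l\ge p\var(l^\T\Phi_{11})$. If this vanishes, then $l^\T\Phi$ is constant on $\R^3$, and it is zero because $\EE\Phi=0$. In the coordinates $(t,y,g)$ we have $l^\T\Phi=l^\T J\varphi+k_1(g\psi-s\psi')+k_2yg$ with constants $k_1,k_2$. The coefficient of $g$ gives $k_1\psi+k_2y=0$, and thus $k_1\psi'=0$. So $l^\T J\varphi=0$. As $\EE[\varphi S^\T]=I_3$ and $J$ is invertible, $l=0$. \qed

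\section{Proof of Theorem \ref{th:high}}
Put $T_i=N_nt_i/n$, $h_i=(y_i^2-M_0)/2$, $\bar M_1=n^{-1}\sum_iT_iy_i$ and $\bar M_2=n^{-1}\sum_ih_iT_i^2$. Since $\wh c^{\,2}=n^2\bar M_1/N_n^2$, the moment variant can be written as
\begin{equation}\label{eq:mom}
\wh p:=1-\wh\alpha=\frac{\bar M_1^2}{\bar M_2},\qquad \wh\sigma^2=M_0-\frac{\bar M_1}{\wh p^{\,2}},\qquad \wh\beta=\frac{X^\T y}{n\wh p}.
\end{equation}
By Lemmas \ref{le:rep} and \ref{le:clt}, $T_i=Au_i+Bg_i+Cy_i$ with
\[
A=\frac{u^\T y}n=p_*b_*+O_P(n^{-1/2}),\qquad B^2=\frac{\tau^2d}{n}(1+o_P(1)),\qquad C=O_P(\sqrt d/n).
\]
Both $n^{-1/2}$ and $\sqrt d/n$ are $o(\Delta_n)$. Write $\langle\cdot\rangle$ for the average over $i$. Lemma \ref{le:clt} shows that each of
\[
M_0-b_*^2-\sigma_*^2,\qquad \langle hu^2\rangle-p_*b_*^2,\qquad \langle gy\rangle,\qquad \langle hug\rangle,\qquad \langle hgy\rangle
\]
is $O_P(n^{-1/2})$. Hence $\bar M_1=A^2+B\langle gy\rangle+CM_0=p_*^2b_*^2+o_P(\Delta_n)$. Because $\langle h\rangle=0$,
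\begin{align*}
\bar M_2&=A^2\langle hu^2\rangle+B^2\langle h(g^2-1)\rangle+2AB\langle hug\rangle+2AC\langle huy\rangle+2BC\langle hgy\rangle+C^2\langle hy^2\rangle\\
&=p_*^3b_*^4+\tau^4\Delta_n\{\zeta_n'+o_P(1)\},\qquad\text{where}\quad \zeta_n'=\sqrt n\,\langle h(g^2-1)\rangle/\tau^2 .
\end{align*}
We have $2\langle h^2\rangle\to\tau^4$ and $\langle h^4\rangle=O_P(1)$. So $\zeta_n'\to N(0,1)$ by Lyapunov's theorem, applied conditionally on $y$. It follows that
\[
\wh p/p_*-1=-\Delta_n\{\zeta_n'+o_P(1)\}/(p^3\rho^4).
\]
Inserting this into \eqref{eq:mom} gives $\wh\xi-\xi^*=\Delta_n\{\nu\zeta_n'+o_P(1)\}$. Finally,
\[
\sqrt n\,U^\T\wh\beta=\frac{\nn y}{\sqrt n\,\wh p}\,U^\T V(Ro).
\]
The scalar factor tends to $\tau/p$, and $U^\T V(Ro)\sim N(0,I_q)$ is independent of $\zeta_n'$. \qed

\section{Proof of Proposition \ref{pr:pl}}
(i) Lemma \ref{le:clt} holds, with the same proof, for functions of $(x_i,y_i)$. On the convex hull of $\Theta$, $\log f$ and each of its derivatives in $\theta$ are bounded by polynomials in $(x,y)$. Thus the average log pseudo-likelihood and its Hessian converge in probability, uniformly on $\Theta$, to their expectations under the mixture with parameter $\lim\theta^*$. This parameter is identified by the moments
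\[
\E y^2=\sigma^2+\nn\beta^2,\qquad \E[xy]=(1-\alpha)\beta,\qquad \E[(xx^\T-I_d)y^2]=2(1-\alpha)\beta\beta^\T.
\]
So it is the unique maximizer of the limit, and $\wh\theta^{\rm PL}$ is consistent.

In the coordinates $((v^\T\beta,\sigma^2,\alpha),V^\T\beta)$, the score of \eqref{eq:mix} at $\theta^*$ is
\[
\big(S(u,y;\xi^*),\ V^\T x\,\psi(u,y;\xi^*)/b_*\big),\qquad u=x^\T v.
\]
Its sum over the sample has mean zero. The limiting information matrix is block diagonal, with blocks $\I(\eta_0)$ and $b_0^{-2}\,\EE\psi^2\,I_D$. Taylor expansion of the score equation, with Lemma \ref{le:clt} to replace $\xi^*$ by $\eta_0$, gives
\[
\sqrt n(\wh\theta^{\rm PL}-\theta^*)=\Big(\I(\eta_0)^{-1}\GG_nS,\ \frac{b_0}{\EE\psi^2}\,n^{-1/2}Z^\T\psi^0\Big)+o_P(1).
\]
This agrees with \eqref{eq:xi} and \eqref{eq:perp0} for $U=V$.

\medskip\noindent(ii) Let $w=y/\tau$, and let $H_j$ be the orthonormal Hermite polynomials. Mehler's formula states that
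\begin{equation}\label{eq:mehler}
L_\rho(u,w):=\frac{N(w;\rho u,1-\rho^2)}{N(w;0,1)}=\sum_{j\ge0}\rho^jH_j(u)H_j(w).
\end{equation}
Reparametrize the univariate model by $(\tau,\rho,\alpha)$. Then $f=N(y;0,\tau^2)\Lambda$, where $\Lambda=\alpha_0+pL_\rho$ at the limit parameter. The scores $S_\rho=\partial_\rho\Lambda/\Lambda$ and $S_\alpha=(1-L_\rho)/\Lambda$ are symmetric in $(u,w)$. Both are linear combinations of the components of $S$, and $S_\alpha$ is its third component.

Let $\E_0$ and $\E_1$ denote expectation for an independent pair and for a matched pair. If $\EE h=\alpha_0\E_0h+p\E_1h=0$, then
\begin{equation}\label{eq:E0}
\EE[hS_\alpha]=\E_0h-\E_1h=\E_0h/p .
\end{equation}
In particular $\E_0S_\alpha=p\,\EE S_\alpha^2>0$. By \eqref{eq:mehler}, $\rho\,\partial_\rho\Lambda=u\,\partial_u\Lambda-\partial_u^2\Lambda$. Integration by parts in $u$ then gives $\rho\,\E_0S_\rho=-\E_0(\partial_u\Lambda/\Lambda)^2<0$. Hence there is an $a>0$ such that $h=S_\rho+aS_\alpha$ satisfies $\E_0h=\E_1h=0$.

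Put $l=\EE[Sh]$, so that $h=l^\T\I(\eta_0)^{-1}S$. Then $l_3=0$ by \eqref{eq:E0}, $l^\T\Sigma l=\Gamma(h)$, and $l^\T\I(\eta_0)^{-1}l=\EE h^2$. Expand $h=\sum_{j,k}A_{jk}H_j(u)H_k(w)$, where $A_{jk}=A_{kj}$ and $A_{00}=0$. Then
\[
C_1:=\E[h_{12}h_{23}]=\sum_{j\ge1}A_{j0}^2\rho^j,\qquad \E[h_{12}h_{21}]=\sum_{j,k}A_{jk}^2\rho^{j+k}\ge2C_1 .
\]
So \eqref{eq:Gamma} yields $\Gamma(h)-\EE h^2\ge2\alpha_0C_1$ for every $\kappa_0$.

It remains to show $C_1>0$, that is, that the continuous function $u\mapsto\E_0[h|u]$ is not identically zero. Let $u\to\infty$. Then $L_\rho(u,w)\to0$ for each $w$. As $S_\alpha$ is bounded, $\E_0[S_\alpha|u]\to1/\alpha_0$. Also
\[
|S_\rho|\le\min(1,L_\rho/\alpha_0)\,|\partial_\rho\log L_\rho|\le C L_\rho^{1/2}(1+u^2+w^2),
\]
and the Gaussian integral over $w$ of the last expression decays exponentially in $u^2$. Thus $\E_0[h|u]\to a/\alpha_0>0$. \qed

\section{Proof of Theorem \ref{th:lower}}
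We use a family of priors along which $\E y_i^2$ and $(1-\alpha)\nn\beta$ stay constant. Let $r$ range over a compact subinterval of $(\mu,1)$ with $\rho$ in its interior, and put
\[
\xi(r)=\big(\tau r,\ \tau^2(1-r^2),\ \alpha(r)\big),\qquad \alpha(r)=1-\mu/r .
\]
Then $\xi(\rho)=(b_0,\sigma_0^2,\alpha_0)$ and $\frac{d}{dr}\xi(\rho)=\mu^3\nu$. All bounds below are uniform in $r$. Steps 1 to 3 assume only that $d/n\to\infty$.

Under the prior with index $r$, we take $\beta^*=\tau rv$ with $v$ uniform on the sphere, and $\sigma_*^2=\tau^2(1-r^2)$. A set $\mathcal S$ contains each index independently with probability $\alpha(r)$, and $\pi^*$ permutes $\mathcal S$ uniformly. A uniform permutation has one fixed point on average, so
\begin{equation}\label{eq:prior}
\xi^*=\xi(r)+O_P(n^{-1/2}).
\end{equation}

The resulting law of $(X,y)$ is invariant under multiplication of $X$ from the right by orthogonal matrices. Hence $(w,G)=(y/\tau,XX^\T)$ is sufficient for $r$. We have
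\[
G=uu^\T+W,
\]
where $W=ZZ^\T$ is an $n\times n$ Wishart matrix with $D$ degrees of freedom, independent of $(u,w)$. Let $P_r$ be the law of $(w,G)$. Let $Q_r$ be its law when the $u_i,w_i$ with $i\in\mathcal S$ are instead all independent. Under $Q_r$ the pairs $(u_i,w_i)$ are i.i.d., with $w_i\sim N(0,1)$ and conditional density
\[
q(u|w)=(1-\alpha(r))N(u;rw,1-r^2)+\alpha(r)N(u;0,1).
\]

\noindent\emph{Step 1: smoothing by Wishart noise.}
Equip the symmetric $n\times n$ matrices with the Frobenius inner product, and tensors over them with the induced Euclidean norm. The next proof averages scores over independent summands, as in the proof of Stam's inequality \cite{Stam}.

\begin{lemma}\label{le:wish}
There is a sequence $\epsilon_n\to0$ with the following property for large $n$. For every bounded measurable $F$, the function $\Psi(A)=\E F(A+W)$ has bounded continuous derivatives up to order three, and
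\[
\nn{\nabla^j\Psi(A)}^2\le(1+\epsilon_n)\,\frac{j!}{(2d)^j}\,\E F(A+W)^2,\qquad j=1,2,3 .
\]
\end{lemma}
\begin{proof}
Let $M=\lfloor\sqrt{D/n}\rfloor$ and $m=\lfloor D/M\rfloor$. Then $M\to\infty$, $m/n\to\infty$ and $mM/d\to1$. Write $W$ as a sum of independent Wishart matrices $W_1,\ldots,W_M$ with $m$ degrees of freedom and an independent remainder.

The density of $W_a$ is proportional to $\det(W_a)^{(m-n-1)/2}e^{-\operatorname{tr}W_a/2}$ on the positive definite cone. Extended by zero, it is continuously differentiable with integrable gradient. Its location score is $Y_a=\{I_n-(m-n-1)W_a^{-1}\}/2$. The inverse Wishart moments \cite{vR} are $\E W_a^{-1}=I_n/(m-n-1)$ and, for symmetric $B$,
\[
\var\operatorname{tr}(W_a^{-1}B)=\frac{2(\operatorname{tr}B)^2+2(m-n-1)\nn B^2}{(m-n)(m-n-1)^2(m-n-3)}.
\]
Thus $Y_a$ is centered. Since $(\operatorname{tr}B)^2\le n\nn B^2$, its covariance operator has norm at most
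\[
\iota=\frac{m-1}{2(m-n)(m-n-3)}=\frac{1+o(1)}{2m}.
\]
Placing one derivative on each of $j$ distinct summands gives
\[
\nabla^j\Psi(A)=\E\big[F(A+W)\,Y_{a_1}\otimes\cdots\otimes Y_{a_j}\big].
\]
Let $\mathcal A$ be a symmetric tensor of norm one. The variables $\langle\mathcal A,Y_{a_1}\otimes\cdots\otimes Y_{a_j}\rangle$ with $a_1<\cdots<a_j$ are centered and uncorrelated, and each has variance at most $\iota^j$. Their average therefore has variance at most $\iota^j/\binom Mj=(1+o(1))\,j!/(2d)^j$. Apply the Cauchy--Schwarz inequality and maximize over $\mathcal A$.
\end{proof}

For a bounded function $F(w,G)$ we apply the lemma with $w$ fixed, and we write $\bar F(u)=\Psi(uu^\T)$ for the conditional expectation of $F$ given $(u,w)$.

\medskip\noindent\emph{Step 2: removing the permutation.}
We show that
\begin{equation}\label{eq:tv}
\operatorname{TV}(P_r,Q_r)=O(\sqrt{n/d}).
\end{equation}
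Condition on $\mathcal S$ and on $(u_i,w_i)_{i\notin\mathcal S}$, whose law is the same in both models. Under $Q_r$, the vector $(u_{\mathcal S},w_{\mathcal S})$ is standard normal. Under $P_r$, by \eqref{eq:mehler}, its density relative to that law is
\[
\mathcal L=\frac1{|\mathcal S|!}\sum_\pi\prod_{i\in\mathcal S}L_r(u_{\pi(i)},w_i)=\sum_{\mathfrak p}r^{|\mathfrak p|}H_{\mathfrak p}(u_{\mathcal S})H_{\mathfrak p}(w_{\mathcal S}).
\]
Here $\mathfrak p$ runs over integer partitions with at most $|\mathcal S|$ parts. The function $H_{\mathfrak p}$ is the sum of the distinct Hermite products whose nonzero degrees form $\mathfrak p$, normalized in $L^2$. These functions are orthonormal, so
\[
\E\mathcal L^2\le\prod_{j\ge1}(1-r^{2j})^{-1}=O(1).
\]
This second moment bound is known from the broken sample problem \cite{BH,EH,JWX}.

Now let $|F|\le1$. For fixed $w$, the function $\mathcal L-1$ has mean zero in $u_{\mathcal S}$. The Cauchy--Schwarz inequality and the Gaussian Poincar\'e inequality in $u_{\mathcal S}$ give
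\[
|\E_{P_r}F-\E_{Q_r}F|^2=|\E_{Q_r}(\mathcal L-1)\bar F|^2\le C\,\E_{Q_r}\nn{\nabla_u\bar F}^2 .
\]
By Lemma \ref{le:wish}, $\nn{\nabla_u\bar F}^2=4\nn{\nabla\Psi(uu^\T)\,u}^2\le C\nn u^2/d$. As $\E\nn u^2=n$, this proves \eqref{eq:tv}.

\medskip\noindent\emph{Step 3: the information in $Q_r$.}
We show that for every bounded $F$,
\begin{equation}\label{eq:info}
\Big|\frac{d}{dr}\E_{Q_r}F\Big|\le\mathcal J_n\,(\E_{Q_r}F^2)^{1/2},\qquad \mathcal J_n=\frac{\mu^3+o(1)}{\Delta_n}+o(1),
\end{equation}
where $\mathcal J_n$ does not depend on $F$.

We begin with two identities for a single pair $(u,w)$. Let $B_w$ be the interval between $0$ and $rw$. Call a function $\phi(u,w)$ \emph{tame} if $|\phi|$ is at most a polynomial in $(|u|,|w|)$ times $q(u|w)+1\{u\in B_w\}$. On $B_w$ we have $q\ge\alpha(r)N(rw;0,1)$. Since $r<1$, the product of $(\phi/q)^2$ with any polynomial in $(u,w)$ has finite expectation when $\phi$ is tame.

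If $\phi$ is tame and $\int\phi\,du=0$, then $\mathcal T\phi(u)=\int_u^\infty\phi=-\int_{-\infty}^u\phi$ is tame. Inside $B_w$, this follows by bounding it by $\int|\phi|$. To the right of $B_w$, apply $N(u+z;m,\sigma^2)\le N(u;m,\sigma^2)e^{-z^2/(2\sigma^2)}$, valid for $u\ge m$ and $z\ge0$, to both components of $q$. The left side is symmetric. Moreover $\int\phi\,h=\int(\mathcal T\phi)\,\partial_uh$ whenever $h$ and $\partial_uh$ are continuous with polynomial growth.

The function $\dot q=\partial q/\partial r$ is tame. The first two moments of $q(\cdot|w)$ are $\mu w$ and $1+\mu r(w^2-1)$. Therefore
\[
\int\dot q=0,\qquad \int\mathcal T\dot q=\int u\dot q=0,\qquad \int\mathcal T^2\dot q=\frac12\int u^2\dot q=\frac\mu2(w^2-1)=:a(w).
\]
Define $b=\mathcal T(\mathcal T^2\dot q-aq)/q$ and the Stein kernel $\varkappa=\mathcal T((u-\mu w)q)/q$. We obtain
\begin{equation}\label{eq:ibp}
\int\dot q\,h=\int q\,(a\,\partial_u^2h+b\,\partial_u^3h),\qquad \int q\,(u-\mu w)h=\int q\,\varkappa\,\partial_uh .
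\end{equation}
The products of $b^2$ and of $\varkappa^2$ with any fixed polynomial have bounded expectations.

Normalize $\E_{Q_r}F^2=1$. Let $a_i,b_i,\varkappa_i$ be the values at $(u_i,w_i)$, and let $\partial_i=\partial/\partial u_i$. The first identity in \eqref{eq:ibp} gives
\[
\frac d{dr}\E_{Q_r}F=\su\E\big[a_i\,\partial_i^2\bar F+b_i\,\partial_i^3\bar F\big].
\]
Extend $\Psi$ to all square matrices by symmetrizing its argument. This does not change the norms of its derivatives. Denote its partial derivatives at $uu^\T$ by $\Psi_{ij}$, $\Psi_{ij,kl}$, and so on. The chain rule gives
\begin{align*}
\partial_i^2\bar F&=2\Psi_{ii}+4\sum_{j,k}\Psi_{ij,ik}\,u_ju_k,\\
\partial_i^3\bar F&=12\sum_j\Psi_{ii,ij}\,u_j+8\sum_{j,k,l}\Psi_{ij,ik,il}\,u_ju_ku_l .
\end{align*}
Since $\Psi_{ij,ik}$ is symmetric in $(j,k)$, the product $u_ju_k$ in the first line can be replaced by $\mu^2w_jw_k+(u_j-\mu w_j)(u_k+\mu w_k)$. Apply the second identity in \eqref{eq:ibp}, in the variable $u_j$, to the last product. The result is
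\begin{align*}
\frac d{dr}\E_{Q_r}F={}&4\mu^2\,\E\sum_{i,j,k}a_iw_jw_k\Psi_{ij,ik}\\
&+2\,\E\sum_ia_i\Psi_{ii}+12\,\E\sum_{i,j}b_iu_j\Psi_{ii,ij}+4\,\E\sum_{i,j}a_i\varkappa_j\Psi_{ij,ij}\\
&+8\,\E\sum_{i,j,k,l}b_iu_ju_ku_l\Psi_{ij,ik,il}+8\,\E\sum_{i,j,k,l}a_i\varkappa_j(u_k+\mu w_k)u_l\Psi_{ij,ik,jl}.
\end{align*}
In each sum, every entry of the derivative tensor occurs at most once, and the coefficients have bounded second moments. By the Cauchy--Schwarz inequality and Lemma \ref{le:wish}, the second line is $O(\sqrt{n/d}+n/d)=o(1)$. In the same way, the third line is $O(n^2/d^{3/2})=o(1/\Delta_n)$.

The first line equals $\E\langle\mathcal A,\nabla^2\Psi\rangle$, where $\mathcal A=4\mu^2\sum_ia_iE_i\otimes E_i$ and $E_i=(e_iw^\T+we_i^\T)/2$, with canonical vectors $e_i\in\R^n$. We have $\langle E_i,E_l\rangle=(1\{i=l\}\nn w^2+w_iw_l)/2$ and $\E a_i^2=\mu^2/2$. Hence
\[
\E\nn{\mathcal A}^2=4\mu^4\,\E\Big[\nn w^4\sum_ia_i^2+2\nn w^2\sum_ia_i^2w_i^2+\Big(\sum_ia_iw_i^2\Big)^2\Big]=2\mu^6n^3+O(n^2).
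\]
Lemma \ref{le:wish} gives $\E\nn{\nabla^2\Psi}^2\le(1+o(1))/(2d^2)$. So the first line is at most $(\mu^3+o(1))n^{3/2}/d$ in absolute value. This proves \eqref{eq:info}.

\medskip\noindent\emph{Step 4: proof of (i).}
We follow the proof of the van Trees inequality \cite{GL}. Fix $K_0>0$. Take a continuously differentiable density supported on $[-1,1]$ with finite Fisher information $C_0^2$. Let $\varpi$ be its rescaling to $B_n=[\rho-K_0\Delta_n,\rho+K_0\Delta_n]$. The interval $\xi_j(B_n)$ has length at most $\sqrt L\,\Delta_n$, for a constant $L$ that depends on $K_0$ but not on $n$.

Given an estimator $T$, project it onto this interval and take the conditional expectation given $(w,G)$. Call the result $\bar T$. By sufficiency, it does not depend on $r$. Let
\[
m(r)=\E_{Q_r}\bar T,\qquad \mathcal R(r)=\E_{Q_r}(\bar T-\xi_j(r))^2 .
\]
Then $|m-\xi_j|\le\mathcal R^{1/2}$. Applying \eqref{eq:info} to $\bar T$ minus a constant gives $|\dot m|\le\mathcal J_n\mathcal R^{1/2}$, where a dot denotes $d/dr$. Integration by parts yields
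\[
\Big|\int\varpi\,\dot\xi_j\Big|=\Big|\int\varpi\,\dot m+\int\dot\varpi\,(m-\xi_j)\Big|\le\Big(\mathcal J_n+\frac{C_0}{K_0\Delta_n}\Big)\Big(\int\varpi\,\mathcal R\Big)^{1/2}.
\]
The left side tends to $\mu^3|\nu_j|$. The loss $\Delta_n^{-2}(\bar T-\xi_j(r))^2$ is bounded by $L$, so by \eqref{eq:tv} we may replace $Q_r$ with $P_r$. Jensen's inequality then gives
\[
\int\varpi(r)\,\E_r\min\{L,\Delta_n^{-2}(T-\xi_j(r))^2\}\,dr\ \ge\ \frac{\mu^6\nu_j^2}{(\mu^3+C_0/K_0)^2}-o(1),
\]
uniformly in $T$, where $\E_r$ is the expectation under the prior with index $r$.

By \eqref{eq:prior} and $n^{-1/2}=o(\Delta_n)$, replacing $\xi_j(r)$ with $\xi_j^*$ changes the expectation of this bounded Lipschitz loss by $o(1)$. The prior probability of $\mathcal N_\epsilon$ tends to one. The supremum over $\mathcal N_\epsilon$ therefore obeys the same lower bound. Let $K_0\to\infty$.

\medskip\noindent\emph{Step 5: proof of (ii).}
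Now $\mathcal J_n$ is bounded. Applying \eqref{eq:info} to indicators gives $\operatorname{TV}(Q_r,Q_\rho)\le\mathcal J_n|r-\rho|$. Fix $r\ne\rho$ so close to $\rho$ that this is at most $1/2$ for large $n$ and that $\nn{\xi(r)-\xi(\rho)}<\epsilon/2$. By \eqref{eq:tv} and sufficiency, the two error probabilities of any test between the priors $r$ and $\rho$ add up to at least $1/2-o(1)$. Apply this to the test that selects whichever of $\xi_j(r)$ and $\xi_j(\rho)$ is closer to $T$. In view of \eqref{eq:prior}, the claim holds with $\epsilon'=|\xi_j(r)-\xi_j(\rho)|/3$. \qed

\end{document}
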